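# WELL-CONDITIONED LOCAL MINIMA ARE GLOBAL: DEEP NETS OF NEAR SQUARE-ROOT WIDTH WITH A NORMALIZED SMOOTHED-RELU HEAD ON RANDOM INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioning layers rest on the premise that a net with well-conditioned weight matrices is easy to train. The theorem behind them covers linear nets with no more samples than input dimensions. We prove a landscape form of the premise for deep nonlinear nets and almost quadratically many samples. The net has a fixed number of leaky ReLU layers of width $d$. These feed a scalar-output head, made of an RMS-type normalization and $d\log^C d$ neurons with a Gaussian-smoothed ReLU, erf or sine activation. The $n\le d^2/\log^C d$ inputs come from a bounded number of bi-Lipschitz images of a Gaussian in $\mathbb R^d$. With high probability, for all labels and all convex $C^2$ losses, a local minimum is global whenever its suitably scaled weight matrices have singular values in a fixed positive range and its biases and head rows are bounded. The number of parameters is optimal up to logarithmic factors. The statement fails if only spectral norms are controlled.

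## 1 INTRODUCTION

Controlling the spectrum of the weights is a common way to stabilize training. Spectral normalization (SN) bounds the largest singular value (Miyato et al., 2018). Fang et al. (2021) observed that failed runs of SN-GAN have large condition numbers, and proposed a preconditioning layer (PC-layer) that also lifts the small singular values. Wang et al. (2026) carried the method over to language models.

The theory offered for this method concerns deep linear nets. There, with $n\le d$ linearly independent inputs, a good weight spectrum makes the neural tangent kernel (NTK) nonsingular, so every well-conditioned critical point is a global minimum. However, a nonlinear net of width $d$ has about $d^2$ parameters and is expected to fit far more than $d$ samples. The linear argument says nothing about whether well-conditioned weights can trap training in that regime.

Two obstacles arise. First, trained weights depend on the data, so NTK bounds at random weights do not apply. Second, a critical point can be degenerate, so the Hessian need not reveal a descent direction.

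**Summary of contributions.** We consider nets of any fixed depth, ending in a normalized head whose activation solves a certain second-order differential equation. For random inputs and $n\le d^2/\log^C d$, we prove that a region of well-conditioned, bounded weights contains no bad local minimum (Theorem 1). No nondegeneracy or closeness to initialization is assumed. We then show that bad local minima appear once the lower bound on the singular values is dropped (Theorem 2). For GAN discriminators of this form, the guarantee holds simultaneously for all well-conditioned generators of width $d$ and fixed depth (Corollary 1). These results describe the landscape and do not give a convergence rate.

### 1.1 RELATED WORK

The closest deep result is due to Nguyen & Hein (2017), building on Gori & Tesi (1992). For pyramid nets, critical points with full-rank weights are global when the inputs are affinely independent, which needs $n\le d+1$. They also allow general inputs if one layer has width at least $n-1$ and a block of the Hessian is nonsingular. Our widths can all be $\sqrt n\,\mathrm{polylog}\,n$, at the price of random inputs and a specific head. Width alone is not enough: Ding et al. (2019) construct bad local minima in arbitrarily wide nets when $n>d^2/2+3d/2$. Theorem 2 adapts their construction.

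Several results are known when the parameter count is close to $n$. Soltanolkotabi et al. (2019) describe the landscape of one hidden layer with quadratic activation. Soudry & Carmon (2016) treat differentiable local minima under dropout-like noise. Montanari & Zhong (2022) and Bombari et al. (2022) bound the NTK at random weights. We borrow the centering of the Jacobian rows from the latter, but need a bound that holds for all well-conditioned weights at once.

Using a Laplacian identity to exclude local minima goes back to Panigrahy et al. (2017), who study population losses of shallow nets. Our treatment of degenerate points uses a barrier function, as in proofs of maximum principles for elliptic equations. A Gaussian-smoothed leaky ReLU was used by Nguyen & Mondelli (2020).

### 1.2 NOTATION AND DEFINITION

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The depth $L$, the bound $\tau\ge1$ and the head activation $\varphi$ are fixed, and $d$ is large in terms of them. Positive constants $c,K$ depend only on $L,\tau,\varphi$ and may change from line to line.

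Set $\lambda=(\log d)^C$, where the absolute constant $C$ is chosen last. We write $A\lesssim B$ if $A\le K(\log d)^{C'}B$ for an absolute constant $C'$ that does not depend on $C$.

## 2 DOES A GOOD SPECTRUM RULE OUT BAD LOCAL MINIMA?

The *body* of the net has parameters $\omega=(W_l,b_l)_{l\le L}$ with $W_l\in\mathbb R^{d\times d}$. It computes $z_\omega(x)=x^L$, where
$$x^0=x,\qquad x^l=\psi(W_lx^{l-1}+b_l).$$
The *head* appends a constant coordinate, normalizes, and applies $k$ neurons:
$$h(z)=\frac{(z,\sqrt d)}{\sqrt{1+\|z\|^2/d}},\qquad F(\theta;x)=\sum_{j=1}^k a_j\,\varphi\big(\langle v_j,h(z_\omega(x))\rangle\big).\tag{1}$$
This is RMS normalization with an extra coordinate that carries the bias, and $\|h\|^2=d$. Here $\theta=(\omega,V,a)$, and $V\in\mathbb R^{k\times(d+1)}$ has rows $v_j$. We make three assumptions.

**(A1)** All difference quotients of $\psi$ lie in $[1/\tau,\tau]$, and $|\psi(0)|\le\tau$. Leaky ReLU is an example.

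**(A2)** The activation $\varphi$ is not affine, $\varphi'$ and $\varphi''$ are bounded, and for some constants $\nu_0,\nu_1$,
$$\varphi''(t)=\nu_1t\varphi'(t)+\nu_0\varphi(t).\tag{2}$$
Examples are $\sin$, $\mathrm{erf}$, and ReLU or leaky ReLU convolved with $N(0,s^2)$. The smoothed functions satisfy $s^2\varphi''=\varphi-t\varphi'$. Every $\varphi$ obeying (A2) is entire and is not a polynomial.

**(A3)** The inputs are $x_i=\Gamma_{s(i)}(\xi_i)$, with $\xi_1,\dots,\xi_n$ independent $N(0,I_d)$. There are at most $\tau$ fixed *sources* $\Gamma_s:\mathbb R^d\to\mathbb R^d$, and the assignment $s(i)$ is fixed. Each source changes distances by a factor in $[1/\tau,\tau]$ and has $\|\Gamma_s(0)\|\le\tau\sqrt d$.

Write $F(\theta)\in\mathbb R^n$ for the predictions and $h_i=h(z_\omega(x_i))$ for the features. The loss is $\mathcal L(\theta)=\ell(F(\theta))$, where $\ell:\mathbb R^n\to\mathbb R$ contains the labels. The residual is $e=\nabla\ell(F(\theta))$. Define
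$$R_\tau=\Big\{\theta\ \Big|\ \text{all singular values of }W_1,\dots,W_L,\sqrt{d/k}\,V\text{ lie in }[1/\tau,\tau],\ \ \|b_l\|\le\tau\sqrt d,\ \ \|v_j\|\le\tau\Big\}.$$
The factor $\sqrt{d/k}$ is the natural scale when the rows have norm about one. The output weights $a$ are unrestricted.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for large $d$. Assume (A1)–(A3), $k\ge\lambda d$ and $n\le d^2/\lambda$. With probability at least $1-e^{-d}$, for every $C^2$ function $\ell$, every local minimum $\theta$ of $\mathcal L$ that lies in $R_\tau$ satisfies*
$$\nabla\ell(F(\theta))=0 .$$
*If $\ell$ is convex, $\theta$ is therefore a global minimum. It suffices that $\theta$ is a local minimum with respect to $(V,a)$.*

See Appendix C for the proof. Local minimality refers to the unconstrained problem: $R_\tau$ describes where the minimum lies and is not imposed as a constraint.

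For the quadratic loss, every local minimum in $R_\tau$ fits all $n$ labels exactly, even if the labels are chosen after seeing the inputs. With $k=\lceil\lambda d\rceil$ and $n=\lfloor d^2/\lambda\rfloor$, the net has $n\,\mathrm{polylog}\,n$ parameters. A locally Lipschitz model with fewer than $n$ parameters cannot fit generic labels, so the size is optimal up to logarithmic factors.

The lower bound on the singular values cannot be removed.

**Theorem 2** *Let $L\ge2$ and $\tau\ge2$, let $\psi$ be a leaky ReLU, and assume (A2). Let $k$ be a multiple of $2d$ and let $n\in[d^{7/4},d^2]$ be even. Draw half of the inputs from $N(0,I)$ and half from $N(0,4I)$, and let $y^0\in\{\pm1\}^n$ equal $+1$ on the first half. With probability $1-o(1)$, there are labels $y$ with $\|y-y^0\|^2=O(d)$ for which $\frac12\|F(\theta)-y\|^2$ has a non-global local minimum of value $(\frac12-o(1))n$. At this point $\|W_l\|_2=1$ for all $l$, and every condition of $R_\tau$ holds except the lower bounds on the singular values of $W_1$ and $W_2$.*

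See Appendix D for the proof.

## 3 FROM THE SPECTRUM TO THE LANDSCAPE

Sec. 3.1 gives a trace identity for the Hessian. Sec. 3.2 turns the weight spectrum into a bound on most of the NTK spectrum. Sec. 3.3 uses that bound to find negative curvature, and Sec. 3.4 deals with degenerate points. The claims use the assumptions of Theorem 1 and are proved in Appendix B.

### 3.1 PRELIMINARY: A TRACE IDENTITY

For each neuron define the operator
$$D_j=\tfrac1d\Delta_{v_j}-\nu_1\langle v_j,\nabla_{v_j}\rangle-\nu_0a_j\partial_{a_j}.$$
Since $\|h_i\|^2=d$, Eq. (2) gives
$$D_jF_i=0\qquad\text{for all }i,j.\tag{3}$$

Consider a direction in $V$ that leaves all predictions unchanged to first order. Along it, the curvature of $\mathcal L$ is given by the block diagonal matrix with blocks $\sum_ie_i\nabla^2_{v_j}F_i$. At a critical point, Eq. (3) makes every block traceless, so each nonzero block has a negative direction.

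This may supply only $k$ directions, while keeping the predictions fixed imposes $n\gg k$ constraints. We will use a small group of neurons to restore the predictions at little cost in curvature.

### 3.2 THE NTK OF WELL-CONDITIONED NETS

Let $h^s=h(z_\omega(\Gamma_s(\xi)))$ with $\xi\sim N(0,I_d)$. Call a pair $(\omega,U)$ *admissible* if $\omega$ obeys the bounds in $R_\tau$, the matrix $U$ has $d+1$ columns and at most $K_0d$ rows, and
$$\|U\|_2^2\le K_0\log d,\qquad \operatorname{tr}\operatorname{Cov}\varphi'(Uh^s)\ge c_1d\quad\text{for every source }s.$$

**Claim 3.1** *There are constants $c_0,c_1,K_0>0$ with the following property. For every $\theta\in R_\tau$ and every set $T$ of at most $c_0k$ neurons, there is a set $J$ of neurons, disjoint from $T$, such that $(\omega,V_J)$ is admissible. Here $V_J$ consists of the rows indexed by $J$.*

The restoring neurons must avoid their own directions of high curvature. For a matrix $U$ with rows $u_j$ and orthogonal projectors $\Pi=(\Pi_j)$ on $\mathbb R^{d+1}$, let $G_\Pi$ be the matrix whose $i$-th row is
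$$\big(\varphi'(\langle u_j,h_i\rangle)\,(I-\Pi_j)h_i\big)_j .$$
Thus $G_\Pi G_\Pi^T\in\mathbb R^{n\times n}$ is the NTK of these neurons, with unit output weights, after the range of $\Pi_j$ is removed from neuron $j$.

**Claim 3.2** *There are an integer $r$ with $d\lesssim r\le d$ and a number $\eta\gtrsim1$ such that, for each fixed admissible pair, the following holds with probability at least $1/2$. For all $\Pi$ with ranks at most $r$, the matrix $G_\Pi G_\Pi^T$ has at most $Kd$ eigenvalues below $\eta^2d^2$.*

An admissible pair has only $O(d^2)$ parameters, which limits how far data-dependent weights can damage this bound.

**Claim 3.3** *With probability at least $1-e^{-d}$, for all admissible pairs and all $\Pi$ with ranks at most $r$, the number of eigenvalues of $G_\Pi G_\Pi^T$ below $\eta^2d^2/4$ is $\lesssim d$.*

We do not claim that the NTK is nonsingular. It is enough that it has far fewer than $k$ small eigenvalues.

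### 3.3 FINDING NEGATIVE CURVATURE

**Claim 3.4** *On the event of Claim 3.3, let $\theta\in R_\tau$ and let $B_1,\dots,B_k$ be any symmetric $(d+1)\times(d+1)$ matrices with negative traces. Then there are vectors $\delta_1,\dots,\delta_k$ such that*
$$\sum_j\varphi'(\langle v_j,h_i\rangle)\langle\delta_j,h_i\rangle=0\quad\text{for all }i,\qquad \sum_j\delta_j^TB_j\delta_j<0.\tag{4}$$

### 3.4 DEGENERATE CRITICAL POINTS

The true Hessian blocks have trace zero and might all vanish. Claim 3.4 holds for arbitrary blocks, so we can apply it to a perturbed loss instead.

At a local minimum with $e\ne0$, every $v_j$ lies in the zero set of
$$\Phi(v)=\sum_ie_i\varphi(\langle v,h_i\rangle).\tag{5}$$
This set has measure zero, so there are uniformly small functions whose Laplacian is very negative near it. Adding such a function to the loss, together with a confining term, produces a nearby local minimum whose blocks have negative traces. This contradicts Claim 3.4.

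## 4 USE FOR GANS AND PC-LAYERS

**Trained generators.** A discriminator sees two sources, and one of them is trained on the data. The proof allows for this.

**Corollary 1** *In Theorem 1, let one source be a generator $z_{\omega'}$ with the architecture of the body. With probability at least $1-e^{-d}$, simultaneously for all $\omega'$ obeying the bounds in $R_\tau$ and all convex $C^2$ losses, every local minimum of the discriminator loss that lies in $R_\tau$ is global.*

This covers the log loss and the least-squares loss. See Appendix C for the proof.

**PC-layers.** The proof never perturbs the body. Its matrices may therefore come from any PC-layer, including exact orthogonalization, provided the effective weights obey the bounds in $R_\tau$.

For the head, suppose $a$ is trained directly and $V=\gamma\,g(\tilde V/\|\tilde V\|_2)$ with a trainable gain $\gamma>0$. Here $g$ is an odd polynomial acting on singular values and strictly increasing on $[0,1]$, such as $(3t-t^3)/2$. Then $g$ is a homeomorphism between spheres of the spectral norm, so $(\gamma,\tilde V)\mapsto V$ is an open map. A local minimum in the PC parameters is thus a local minimum in $(V,a)$, and Theorem 1 applies.

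## 5 CONCLUSION

For the nets in Eq. (1), under (A1)–(A3), every bad local minimum lies outside the well-conditioned region $R_\tau$, up to nearly the interpolation limit. A bound on spectral norms alone does not give this guarantee. This supports the diagnosis of Fang et al. (2021) beyond linear nets and beyond $n\le d$. We have not shown that training stays in $R_\tau$ or that it escapes saddles quickly. Head activations that violate Eq. (2), and nonsmooth losses, remain open.

## REFERENCES

- S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
- T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.
- T. Fang, A. Schwing, R. Sun. Precondition layer and its use for GANs. Preprint, 2021.
- M. Gori, A. Tesi. On the problem of local minima in backpropagation. IEEE TPAMI, 1992.
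- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- T. Miyato, T. Kataoka, M. Koyama, Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR, 2018.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Annals of Statistics, 2022.
- Q. Nguyen, M. Hein. The loss surface of deep and wide neural networks. ICML, 2017.
- Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
- R. Panigrahy, S. Sachdeva, Q. Zhang. Convergence results for neural networks via electrodynamics. arXiv:1702.00458, 2017.
- M. Soltanolkotabi, A. Javanmard, J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. IEEE Trans. Inf. Theory, 2019.
- D. Soudry, Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361, 2016.
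- J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Wang, T. Fang, H. Zhang, Y. Zhang, K. Zhao, A. Schwing, R. Sun. PC layer: polynomial weight preconditioning for improving LLM pre-training. arXiv:2606.06470, 2026.

## A STANDARD TOOLS

**(F1)** (Ledoux, 2001.) Let $\xi$ be a standard Gaussian vector. Then $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$. If $f$ is $A$-Lipschitz, then $f(\xi)-\mathbb Ef(\xi)$ is subgaussian with parameter $A$. By Gaussian isoperimetry, $f(\xi)$ also has the law of an $A$-Lipschitz function of a single $N(0,1)$ variable.

**(F2)** (Ledoux, 2001.) For a measurable set $E$, $\ \mathbb P(\operatorname{dist}(\xi,E)>x)\le e^{-x^2/4}/\mathbb P(\xi\in E)$.

**(F3)** (Tropp, 2016.) For independent random vectors $w_i\in\mathbb R^N$,
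$$\mathbb E\Big\|\sum_iw_iw_i^T\Big\|_2\le2\Big\|\sum_i\mathbb Ew_iw_i^T\Big\|_2+K\log(2N)\,\mathbb E\max_i\|w_i\|^2 .$$

**(F4)** (Vershynin, 2018.) Let $Y_i$ be independent and centered, with subexponential norms at most $A$. With probability at least $1-2e^{-x}$,
$$\Big|\sum_iq_iY_i\Big|\le KA\big(\sqrt x\,\|q\|+x\|q\|_\infty\big).$$
If the subgaussian norms are at most $A$, the second term can be dropped. The maximum of a bilinear or trilinear form over unit spheres of dimension $O(d)$ is at most twice its maximum over fixed nets of size $e^{O(d)}$.

## B PROOFS OF THE CLAIMS

### B.1 PROOF OF CLAIM 3.1

Fix a source $s$. The map $\xi\mapsto z_\omega(\Gamma_s(\xi))$ is $K$-bi-Lipschitz and has norm at most $K\sqrt d$ at $0$. The map $h$ is 1-Lipschitz, since it is the projection of $(z,\sqrt d)$ onto the ball of radius $\sqrt d$. On $\{\|z\|\le K\sqrt d\}$ its last coordinate is at least $c\sqrt d$, so the inverse $z=\sqrt d\,h_{1:d}/h_{d+1}$ is $K$-Lipschitz on the image of this set.

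With probability at least $1/2$, two independent copies of $\xi$ have norms at most $2\sqrt d$ and distance at least $\sqrt d$. Hence $\operatorname{tr}\operatorname{Cov}h^s\ge cd$. The bounds on $V$ and (F1) now give
$$\sum_j\operatorname{Var}\langle v_j,h^s\rangle\ge ck,\qquad \operatorname{Var}\langle v_j,h^s\rangle\le K,\qquad\sum_j(\mathbb E\langle v_j,h^s\rangle)^2\le\tau^2k .$$
So for some $c_0>0$, at least $2c_0k$ of the preactivations $\langle v_j,h^s\rangle$ have variance at least $c$ and mean at most $K$ in absolute value. Call these neurons *active* for $s$.

By (F1), an active preactivation has the law of $f(Z)$, where $Z\sim N(0,1)$ and $f$ is $K$-Lipschitz. The $K$-Lipschitz functions with $|\mathbb Ef(Z)|\le K$ and $\operatorname{Var}f(Z)\ge c$ form a compact set under locally uniform convergence. On this set $\operatorname{Var}\varphi'(f(Z))$ is continuous. It is also positive, because $\varphi'$ is constant on no interval. Thus $\operatorname{Var}\varphi'(\langle v_j,h^s\rangle)\ge c_1$ for every active neuron.

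Put each neuron outside $T$ into $J$ independently with probability $2d/(c_0k)$. With probability $1-o(1)$, we have $|J|\le4d/c_0$, and $J$ contains at least $d$ active neurons for every source. By (F3) and Markov's inequality, $\|V_J\|_2^2\le K\log d$ with probability at least $1/2$. Some $J$ has all these properties. ∎

### B.2 PROOF OF CLAIM 3.2

For an absolute constant $C_1$ chosen below, set
$$\eta=(\log d)^{-C_1},\qquad t=\lfloor\eta d\rfloor,\qquad r=\lfloor\eta t\rfloor .$$
Within this proof, the factors hidden in $\lesssim$ do not depend on $C_1$.

**Step 1: centering.** Define
$$\alpha_i=\varphi'(Uh_i)-\mathbb E\varphi'(Uh_i),\qquad\beta_i=h_i-\mathbb Eh_i,\qquad\zeta_i=\alpha_i\beta_i^T-\mathbb E\alpha_i\beta_i^T .$$
Both $\alpha_i$ and $\beta_i$ are centered functions of $\xi_i$ with Lipschitz constant $\lesssim1$. Their norms are at most $K\sqrt d$, and their mean squared norms are at least $cd$. The entries of $\alpha_i$ are bounded by $K$.

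By (F1), their covariance matrices have spectral norm $\lesssim1$, and both norms exceed $c\sqrt d$ with probability $1-o(1)$. It follows that $\|\mathbb E\alpha_i\beta_i^T\|_F^2\lesssim d$ and
$$\|\zeta_i\|_F\le Kd,\qquad\mathbb E\|\zeta_i\|_F^2\ge cd^2,\qquad\mathbb E\langle\zeta_i,A\rangle^2\lesssim\|A\|_F^2\ \text{ for all matrices }A.\tag{6}$$
The last bound is the Poincaré inequality for $\alpha_i^TA\beta_i$, whose gradient has norm $\lesssim\|A\beta_i\|+\|A^T\alpha_i\|$. By (F3) and Markov's inequality, with probability at least $0.9$,
$$\Big\|\sum_iw_i\zeta_i\Big\|_F\lesssim d\|w\|\qquad\text{for all }w\in\mathbb R^n.\tag{7}$$

**Step 2: test tensors.** A *pattern* consists of a set $\mathcal I\subseteq[n]$ of size $m\ge1$ and a matrix $Q^\circ$ with rows $q_i^\circ\in(d^{-10}\mathbb Z)^t$, $i\in\mathcal I$, such that
$$\|Q^\circ\|_2\le2,\qquad\|Q^\circ\|_F^2\ge\frac{t}{10\log d},\qquad\max_i\|q_i^\circ\|\le3\sqrt{t/m}.$$
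For a pattern, form the order-three tensor $S=\sum_{i\in\mathcal I}\zeta_i\otimes q_i^\circ$. Let $S_j\in\mathbb R^{(d+1)\times t}$ be its slice for neuron $j$. Let $S[A]\in\mathbb R^t$ be its contraction with a matrix $A$ in the first two indices. Let $\|S\|_{\rm inj}$ be its maximum as a trilinear form on unit vectors.

With probability at least $c$, all of the following hold:

(a) $d^2t\lesssim\|S\|_F^2\lesssim d^2t$;

(b) $\sum_{i\notin\mathcal I}\|S[\zeta_i]\|^2\lesssim nd^2t$;

(c) $\max_j\|S_j\|_2\lesssim\sqrt d$;

(d) $\|S\|_{\rm inj}\lesssim\sqrt d+d\sqrt{t/m}$.

Indeed, independence and Eq. (6) give $\mathbb E\|S\|_F^2\ge cd^2\|Q^\circ\|_F^2$ and $\mathbb E\|S\|_F^4\le Kd^4\|Q^\circ\|_F^4$. The Paley–Zygmund inequality gives the lower bound in (a) with probability at least $c$. Each remaining bound fails with probability $o(1)$:

- The upper bound in (a) follows from Markov's inequality. So does (b), because $\mathbb E\|S[\zeta_i]\|^2\lesssim\mathbb E\|S\|_F^2$ for $i\notin\mathcal I$, by independence and Eq. (6).
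- For (c), fix unit vectors $u',u''$. Then $u'^TS_ju''$ is a weighted sum of the centered versions of $\alpha_{ij}\langle\beta_i,u'\rangle$, which have subgaussian norm $\lesssim1$. The weights $\langle q_i^\circ,u''\rangle$ have Euclidean norm at most $2$. Apply (F4) with $x=Kd$, and take a union bound over the nets and over $j$.
- For (d), argue in the same way with $\langle\alpha_i,u\rangle\langle\beta_i,u'\rangle$, which has subexponential norm $\lesssim1$. Each weight is at most $3\sqrt{t/m}$ in absolute value.

Write $\Xi=(\xi_1,\dots,\xi_n)$. There are at most $n^m(5d^{10})^{mt}$ patterns of size $m$. By (F2) and a union bound, with probability at least $0.9$, for every pattern there is a sample $\Xi'$ that satisfies (a)–(d) and
$$\|\Xi-\Xi'\|_F^2\lesssim mt.\tag{8}$$
Fix a sample $\Xi$ that has this property and satisfies Eq. (7).

**Step 3: many small eigenvalues give a pattern.** Impose on $w\in\mathbb R^n$ the linear conditions $\sum_{i:s(i)=s}w_i(1,\alpha_i,\beta_i)=0$ for every source $s$. There are at most $Kd$ of them. The expectations in Step 1 depend only on the source, so under these conditions
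$$\sum_iw_i\varphi'(Uh_i)h_i^T=\sum_iw_i\zeta_i .$$

Suppose that for some $\Pi$ at least $Kd+t$ eigenvalues of $G_\Pi G_\Pi^T$ are below $\eta^2d^2$. The span of their eigenvectors contains $t$ orthonormal vectors satisfying the conditions. Let $Q\in\mathbb R^{n\times t}$ have these columns, and let $q_i$ be its rows. The tensor $X=\sum_i\zeta_i\otimes q_i$ then satisfies
$$\sum_j\|(I-\Pi_j)X_j\|_F^2\le\eta^2d^2t,\qquad\|X\|_F\lesssim d\sqrt t,\tag{9}$$
where the second bound is from Eq. (7).

We have $\|q_i\|\le1$ and $\sum_i\|q_i\|^2=t$. Rows of norm at most $1/d$ contribute at most $1$ to this sum. Hence some dyadic class $\mathcal I=\{i:\rho/2<\|q_i\|\le\rho\}$ contributes at least $t/(5\log d)$. With $m=|\mathcal I|$ we have $\rho\le2\sqrt{t/m}$, so rounding these rows to the grid gives a pattern. Take its sample $\Xi'$ from Eq. (8). Let $\alpha_i',\beta_i',\zeta_i'$ and $S$ be computed from $\Xi'$.

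**Step 4: two bounds on $\langle X,S\rangle$.** Decompose
$$X=\sum_{i\in\mathcal I}\zeta_i'\otimes q_i+\sum_{i\notin\mathcal I}\zeta_i'\otimes q_i+\sum_{i=1}^n(\zeta_i-\zeta_i')\otimes q_i .$$
The inner product of the first sum with $S$ is $\|S\|_F^2$, up to a rounding error of at most $1$. By (b) and Cauchy–Schwarz, the second contributes $\lesssim dt\sqrt n$ in absolute value.

For the third, write $\zeta_i-\zeta_i'=(\alpha_i-\alpha_i')\beta_i^T+\alpha_i'(\beta_i-\beta_i')^T$. By (d) and Eq. (8), its contribution in absolute value is
$$\lesssim\|S\|_{\rm inj}\sqrt d\sum_i\|\xi_i-\xi_i'\|\,\|q_i\|\lesssim\big(\sqrt d+d\sqrt{t/m}\big)\sqrt d\,\sqrt{mt}\,\sqrt t=dt\sqrt m+(dt)^{3/2}.$$

On the other hand, $\|\Pi_jS_j\|_F^2\le r\|S_j\|_2^2$. So Eq. (9), (a) and (c) give
$$\langle X,S\rangle=\sum_j\langle(I-\Pi_j)X_j,S_j\rangle+\sum_j\langle X_j,\Pi_jS_j\rangle\lesssim\eta d^2t+d^2\sqrt{rt}.$$
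Combine these estimates with the lower bound in (a) and divide by $d^2t$:
$$1\lesssim\frac{\sqrt n}{d}+\sqrt{\frac td}+\eta+\sqrt{\frac rt}\le\lambda^{-1/2}+3\sqrt\eta .$$
This is false once $C_1$ and $C$ are large enough. So fewer than $Kd+t$ eigenvalues are below $\eta^2d^2$. ∎

### B.3 PROOF OF CLAIM 3.3

For each number of rows, choose a $d^{-10}$-net of the admissible pairs in the Euclidean norm, consisting of admissible pairs. The logarithm of the total number of net points is $\lesssim d^2$.

Apply (F2) to the event of Claim 3.2 for each net point. With probability at least $1-e^{-d}$, we have $\max_i\|\xi_i\|\le d$, and every net point has a sample $\Xi'$ that satisfies the conclusion of Claim 3.2 and $\|\Xi-\Xi'\|_F^2\lesssim d^2$.

Let $(\omega,U)$ be any admissible pair. Let $h_i'$ and $G'_\Pi$ be computed from a nearest net point and its sample $\Xi'$. All hidden vectors on $\Xi$ have norm at most $Kd$, so
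$$\|h_i-h_i'\|\le K\|\xi_i-\xi_i'\|+d^{-8}.$$
Before the projectors are applied, row $i$ is $\varphi'(Uh_i)\otimes h_i$. Both factors have norm at most $K\sqrt d$, and each changes by $\lesssim\|\xi_i-\xi_i'\|+d^{-8}$. Projection can only reduce the difference. Thus, for every $\Pi$,
$$\|G_\Pi-G_\Pi'\|_F^2\lesssim d^3 .$$
The number of singular values of $G_\Pi-G_\Pi'$ above $\eta d/2$ is therefore $\lesssim d$. Together with Claim 3.2, this gives $\|G_\Pi^Tw\|\ge\frac{\eta d}{2}\|w\|$ on a subspace of $\mathbb R^n$ of codimension $\lesssim d$. ∎

### B.4 PROOF OF CLAIM 3.4

Let $T$ consist of the $\lfloor c_0k\rfloor$ neurons with the largest $\|B_j\|_*$, and let $N=\min_{j\in T}\|B_j\|_*>0$. Take $J$ from Claim 3.1.

For $j\in J$, let $\Pi_j$ project onto eigenvectors of the $r$ largest eigenvalues of $B_j$. Since $\|B_j\|_*\le N$,
$$\delta^TB_j\delta\le\frac Nr\|\delta\|^2\qquad\text{whenever }j\in J\text{ and }\Pi_j\delta=0.\tag{10}$$
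Form $G_\Pi$ from $(\omega,V_J)$.

Let $H$ have rows $h_i$, so that $\|H\|_F^2=nd$. Fix $j\in T$. Since $\operatorname{tr}B_j<0$, the negative eigenvalues of $B_j$ have total magnitude at least $N/2$. Their orthonormal eigenvectors $u$ satisfy $\sum_u\|Hu\|^2\le nd$. Rescaling one of them gives a vector $p_j$ with
$$p_j^TB_jp_j=-1,\qquad\|Hp_j\|^2\le2nd/N .$$

For $w\in\mathbb R^T$, put $\delta_j=w_jp_j$ on $T$. These neurons contribute $-\|w\|^2$ to the quadratic form in Eq. (4). They contribute $Aw$ to the $n$ linear forms, where $A_{ij}=\varphi'(\langle v_j,h_i\rangle)\langle p_j,h_i\rangle$.

Each column of $A$ has squared norm at most $Knd/N$. Hence $\|Aw\|^2\le(2Knd/N)\|w\|^2$ on a subspace of dimension at least $|T|/2$. Since $k\ge\lambda d$, this dimension exceeds the number of small eigenvalues in Claim 3.3. So the subspace contains some $w\ne0$ for which $Aw$ is orthogonal to all eigenvectors of $G_\Pi G_\Pi^T$ with eigenvalue below $\eta^2d^2/4$.

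Using the pseudoinverse, set
$$(\delta_j)_{j\in J}=-G_\Pi^T(G_\Pi G_\Pi^T)^+Aw,$$
and set $\delta_j=0$ outside $T\cup J$. Then $\Pi_j\delta_j=0$ on $J$, the $n$ linear forms vanish, and $\sum_{j\in J}\|\delta_j\|^2\le4\|Aw\|^2/(\eta d)^2$. By Eq. (10), the neurons in $J$ contribute at most
$$\frac Nr\cdot\frac{4}{\eta^2d^2}\cdot\frac{2Knd}{N}\|w\|^2\lesssim\frac n{d^2}\|w\|^2\le\frac{\|w\|^2}{\lambda}$$
to the quadratic form. For large $C$ this is less than $\|w\|^2$. ∎

## C PROOFS OF THEOREM 1 AND COROLLARY 1

Work on the event of Claim 3.3 with $2\tau$ in place of $\tau$. Let $\theta^*\in R_\tau$ be a local minimum in $(V,a)$. Freeze the body, and from now on write $\theta$ for $(V,a)$. Let $F^*=F(\theta^*)$, let $e$ be the residual at $\theta^*$, and define $\Phi$ by Eq. (5). We first show that $\Phi\equiv0$. Suppose not.

**Step 1: a neighborhood of $\theta^*$.** If $a_j^*=0$, moving $v_j$ slightly keeps the predictions and gives another local minimum. There $\Phi(v_j)=\partial_{a_j}\mathcal L=0$. The analytic function $\Phi$ would then vanish on an open set, which we have excluded. So all $a_j^*$ are nonzero.

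Choose a closed ball $\mathcal B$ of radius $\rho$ around $\theta^*$ on which $\mathcal L\ge\mathcal L(\theta^*)$, all $a_j\ne0$, and the net lies in $R_{2\tau}$. Every interior point of $\mathcal B$ with $F=F^*$ is a local minimum with residual $e$. At such a point, every $v_j$ lies in
$$\mathcal N=\{v:\|v\|\le2\tau,\ \Phi(v)=0\}.$$
This set is compact. It has Lebesgue measure zero, because $\Phi$ is analytic and not identically zero.

**Step 2: a barrier.** For every $\kappa>0$ there is a smooth function $\chi$ on $\mathbb R^{d+1}$ with $\Delta\chi=1$ near $\mathcal N$ and $|\chi|,\|\nabla\chi\|\le\kappa$ on $\{\|v\|\le2\tau\}$. To construct it, take a smooth cutoff with values in $[0,1]$ that equals $1$ near $\mathcal N$ and is supported in a subset of $\{\|v\|\le3\tau\}$ of small measure. Convolve it with the fundamental solution of the Laplacian. That kernel and its gradient are locally integrable, which gives the bounds.

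Define
$$P(\theta)=\|\theta-\theta^*\|^2-M\sum_j\chi(v_j).$$
First choose $M$ with $M/d>1+\max_j\max_{\mathcal B}\big|D_j\|\theta-\theta^*\|^2\big|$. Then choose $\kappa$ with $2\tau|\nu_1|M\kappa<1$ and $2kM\kappa<\rho^2$. These choices give two properties:

(i) $D_jP<0$ at every point of $\mathcal B$ whose $v_j$ is close enough to $\mathcal N$;

(ii) $P>P(\theta^*)$ on the boundary of $\mathcal B$.

**Step 3: a perturbed minimum.** Let $\tilde\ell(F)=\ell(F)+\|F-F^*\|^2$. For $\varepsilon>0$, let $\theta_\varepsilon$ minimize $\tilde\ell(F(\theta))+\varepsilon P(\theta)$ over $\mathcal B$. Comparing with $\theta^*$ gives
$$\|F(\theta_\varepsilon)-F^*\|^2\le\varepsilon\big(P(\theta^*)-P(\theta_\varepsilon)\big).$$
Along a sequence $\varepsilon\to0$, the minimizers converge to a point $\theta_0$ with $F(\theta_0)=F^*$ and $P(\theta_0)\le P(\theta^*)$. By (ii), $\theta_0$ is interior. By Step 1, all its rows $v_j$ lie in $\mathcal N$. By (i), we can fix $\varepsilon>0$ such that $\theta_\varepsilon$ is interior and $D_jP(\theta_\varepsilon)<0$ for every $j$.

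**Step 4: the contradiction.** Let $\tilde e=\nabla\tilde\ell(F(\theta_\varepsilon))$, regarded as a constant vector, and set
$$\Lambda(\theta)=\langle\tilde e,F(\theta)\rangle+\varepsilon P(\theta).$$
Then $\nabla\Lambda(\theta_\varepsilon)=0$, so the first-order terms of $D_j\Lambda$ vanish at $\theta_\varepsilon$. By Eq. (3), at that point
$$\tfrac1d\Delta_{v_j}\Lambda=D_j\Lambda=\varepsilon D_jP<0 .$$
Apply Claim 3.4 at $\theta_\varepsilon$ with $B_j=a_j^{-2}\nabla^2_{v_j}\Lambda$, and move each $v_j$ in the direction $\delta_j/a_j$.

The first derivative of $F$ in this direction is zero. The second derivative of $\tilde\ell(F)+\varepsilon P$ therefore equals that of $\Lambda$. Since $\Lambda$ is a sum of functions of single neurons, this second derivative is $\sum_j\delta_j^TB_j\delta_j<0$. That is impossible at an interior minimum. Hence $\Phi\equiv0$.

**Step 5: the residual.** Since $\varphi$ is not a polynomial, $\varphi^{(p)}(0)\ne0$ for infinitely many $p$. For each such $p$, the Taylor expansion of $\Phi$ gives $\sum_ie_ih_i^{\otimes p}=0$.

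The map $x\mapsto h(z_\omega(x))$ is injective, and its last coordinate is positive. So distinct inputs have $|\langle h_i,h_{i'}\rangle|<d$. The Gram matrix of the distinct tensors $(h_i/\sqrt d)^{\otimes p}$ therefore tends to the identity as $p\to\infty$, and they are linearly independent for large $p$. Thus
$$\sum_{i:\,x_i=x}e_i=0\qquad\text{for every }x.\tag{11}$$
Under (A3) the inputs are distinct almost surely, so $e=0$. This proves Theorem 1. ∎

**Proof of Corollary 1.** The generator is $K$-bi-Lipschitz and has norm at most $K\sqrt d$ at $0$. Include its $O(d^2)$ parameters in $\omega$ in the definition of an admissible pair. Claims 3.1 and 3.2 concern one fixed choice of weights, and the net in Claim 3.3 keeps its size bound. So all four claims hold with the same proofs, and Eq. (11) follows for all generators at once.

A generated input may now coincide with a real one. Any discriminator takes equal values on equal inputs, so Eq. (11) gives $\langle e,F-F^*\rangle=0$ for its predictions $F$. By convexity, $\ell(F)\ge\ell(F^*)$. ∎

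## D PROOF OF THEOREM 2

**The residual.** Let $\tilde X$ have rows $(1,x_i)$. With probability $1-o(1)$, standard Gaussian matrix bounds (Vershynin, 2018) give
$$-\sum_iy_i^0x_ix_i^T\succeq nI,\qquad\sigma_{\min}(\tilde X)\ge c\sqrt n,\qquad\|\tilde X^Ty^0\|\le K\sqrt{nd},\qquad\max_i|x_{i1}|<\sqrt d .$$
With the same probability, Chevet's inequality and (F1) give $(\sum_i\langle x_i,u\rangle^4)^{1/4}\le K(n^{1/4}+\sqrt d)\le K\sqrt d$ for all unit vectors $u$.

Let $e$ be the projection of $-y^0$ onto the orthogonal complement of the columns of $\tilde X$. Then $\|e+y^0\|\le K\sqrt d$. By Cauchy–Schwarz,
$$\sum_ie_i=0,\qquad\sum_ie_ix_i=0,\qquad\sum_ie_ix_ix_i^T\succeq(n-Kd^{3/2})I\succ0.\tag{12}$$

**The body.** Let $W_1$ be the projector onto the first coordinate, with $b_1=(\sqrt d,1,\dots,1)$. Let $W_2=I-W_1$, with $b_2=(1,\dots,1)$. For $l\ge3$ take $W_l=I$ and $b_l=0$.

All preactivations are positive and $W_2W_1=0$, so all samples have the same body output $z_0$. For nearby parameters the preactivations remain positive. Hence $z_\omega(x_i)=z+Ax_i$, with $z$ near $z_0$ and a matrix $A$ near $0$.

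**The head.** Choose $t_0\in[1,2]$ with $\mu=\varphi''(t_0)-t_0\varphi'(t_0)\ne0$. Such a point exists, since otherwise $\varphi'$ would be a multiple of $e^{t^2/2}$, contrary to (A2).

Extend $u_0=h(z_0)/\sqrt d$ to an orthonormal basis $u_0,\dots,u_d$. Let $V$ have the rows $\pm u_p+t_0u_0/\sqrt d$ for $p=1,\dots,d$, each repeated $k/(2d)$ times. The rows have norm at most $2$, and the singular values of $\sqrt{d/k}\,V$ are $1$ and $t_0$.

Set every $a_j=2d\varepsilon\mu/k$ with $\varepsilon>0$, and let $f(z)$ denote the output of the head. The quantities $w_p=\langle u_p,h(z)\rangle$, $p\ge1$, are local coordinates at $z_0$. In these coordinates
$$f(z)=f(z_0)+\varepsilon\mu^2\|w\|^2+O(\|w\|^3).$$
So $\nabla^2f\succ0$ at $z_0$, and this persists for nearby $z$ and nearby heads.

**Local minimality.** Let $F^*$ be the constant prediction vector at this point, and take the labels $y=F^*-e$. For nearby parameters, Taylor expansion and Eq. (12) give
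$$\mathcal L-\tfrac12\|e\|^2\ge\langle e,F-F^*\rangle=\tfrac12\operatorname{tr}\Big(\nabla^2f(z)\,A\Big(\sum_ie_ix_ix_i^T\Big)A^T\Big)+O(\|A\|_F^3)\ge0 .$$
The point is thus a local minimum, with value $\frac12\|e\|^2=(\frac12-o(1))n$. For small $\varepsilon$ we have $\|y-y^0\|^2=O(d)$.

**It is not global.** Take any body with invertible weights. Since $e\neq0$, Step 5 of Appendix C shows that $\Phi\not\equiv0$ for this body. A single neuron with a small output weight of the right sign then gives predictions $F'$ with $\|F'+e\|<\|e\|$. This choice does not depend on $\varepsilon$, and $F^*\to0$ as $\varepsilon\to0$. So $\|F'-y\|<\|e\|$ for small $\varepsilon$. ∎
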